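# Worst-case error of number-conserving fermion shadows for all $k$-body observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical shadows of $\eta$ fermions in $n$ modes, measured in Haar random single-particle bases. Low bounded their variance on average over the entries of the $k$-body reduced density matrix ($k$-RDM). We prove that, for every state and every $k$-body observable with coefficient matrix $o$, the variance is at most $12(k+1)^2\binom{\eta}{k}\|o\|_2^2$. This is optimal up to a factor $\mathcal O(k)$. For an arbitrary operator $O$ on the $\eta$-particle space we obtain the sharp second-moment bound $(\eta+1)H_{\eta+1}\|O\|_2^2$, where $H_m$ is a harmonic number. Hence $\mathcal O(\eta\log\eta/\epsilon^2)$ samples estimate the fidelity with any pure state. For single $k$-RDM entries we determine the exact worst-case second moment over all states and mode numbers, which is below $\frac{\eta+1}{\eta-k}\binom{\eta}{k}$. We also show that Low's exponential gain at finite filling holds in the worst case.

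## I. Introduction

Energies, forces and correlation functions of a simulated fermion system are linear combinations of reduced density matrix entries. A $k$-body observable has the form
$$O=\sum_{|p|=|q|=k}o_{pq}D^p_q,\qquad D^p_q=a^\dagger_{p_1}\cdots a^\dagger_{p_k}a_{q_k}\cdots a_{q_1}.$$
For $k=\eta$, this includes every operator on the $\eta$-particle space.

Classical shadows [1] estimate many observables from one set of randomized measurements. With fermionic Gaussian bases [2,3], the cost of a $k$-RDM entry grows like $\binom nk$. Low [4] showed that number-conserving bases remove the dependence on $n$. His main theorem gives an explicit estimator whose variance, averaged over $p$ and $q$, is at most
$$\binom{\eta}{k}\Big(1-\frac{\eta-k}{n}\Big)^k\frac{n+1}{n+1-k}.\tag{1}$$
He left open the variance of individual entries and of linear combinations.

Both questions have since been partly answered. Koizumi, Wada, Takama and Yoshioka [5] bound the variance of every entry by $(k+1)\eta^k/k!$ for $k\le\min(\eta,n-\eta)$. They also compute covariances for $k\le2$, and prove an $\Omega_k(\eta^k/\epsilon^2)$ lower bound for single-copy protocols. West, Cerezo and Larocca [6] prove the bound $(2\eta+1)\|o\|_2^2$ for traceless one-body observables, and $(\eta+1)H_{\eta+1}$ for the projector onto a Slater determinant. Complex overlaps with Slater determinants are treated in [7,8].

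Here we bound the error for all observables of all orders. The measurement and the estimator are those of [4].

**Theorem 1.** *Let $1\le k\le\eta\le n$, and let $\rho$ be any $\eta$-particle state on $n$ modes. Rotate the modes by a Haar random $u\in\mathrm U(n)$ and measure the occupied set $z$. Put $R=u^\dagger P_zu$, where $P_z$ projects onto the modes in $z$. Let $\Pi_j(R)$ project onto the $k$-particle states with exactly $j$ particles in the range of $R$. The unbiased estimator*
$$\hat O=\sum_{j=0}^kE_j\operatorname{Tr}[o\,\Pi_j(R)],\qquad E_j=(-1)^{k-j}\frac{\binom{\eta-j}{k-j}\binom{n-\eta+j}{j}}{\binom kj},\tag{2}$$
*satisfies the following bounds.*

*(a) If $k<\eta$, then for all $p,q$,*
$$\mathbb E|\hat D^p_q|^2\le V_{\eta,k}:=\frac{(\eta+1)\binom\eta k-(k+1)}{\eta-k}.\tag{3}$$

*(b) If $k\le n-\eta$, then for all $p,q$,*
$$\mathbb E|\hat D^p_q|^2\le C\binom\eta k\Big(1-\frac{\eta-k}{n}\Big)^k\tag{4}$$
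*with $C=2(k+1)^3$. If also $2k\le\eta$, one may take $C=(|p\cap q|+1)\frac{\eta+1}{\eta+1-2k}$.*

*(c) For every complex matrix $o$,*
$$\mathbb E|\hat O|^2\le12(k+1)^2\binom\eta k\|o\|_2^2.\tag{5}$$

*(d) For every operator $O$ on the $\eta$-particle space (the case $k=\eta$),*
$$\mathbb E|\hat O|^2\le(\eta+1)H_{\eta+1}\|O\|_2^2.\tag{6}$$

*The constants in (a) and (d) are the smallest that hold for all $n$. In (c), $12(k+1)^2$ cannot be replaced by a number smaller than $k+1$.*

Each bound on the second moment also bounds the variance. By median-of-means [1], a bound $V$ lets us estimate $M$ observables to error $\epsilon$, with failure probability $\delta$, from $\mathcal O(V\log(M/\delta)/\epsilon^2)$ samples.

Part (a) gives $V_{\eta,k}=(1+\mathcal O(k/\eta))\binom\eta k$ for $k\le\eta/2$. This removes the factor $k+1$ from the bound of [5] and replaces $\eta^k/k!$ by $\binom\eta k$. Part (b) recovers the filling factor of (1), which is absent from that bound. At half filling with $k^2\ll n$, this factor is about $2^{-k}$.

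Part (c) extends the one-body result of [6] to every order, although the constant in [6] is better for $k=1$. Part (d) extends their Slater determinant bound to all operators with the same constant. Thus free-fermion measurements reproduce the Hilbert–Schmidt guarantee of global Clifford shadows [1] up to a factor $\mathcal O(\eta\log\eta)$.

The proof does not evaluate the three-fold twirl. In Section II we write $\hat O$ as the conditional expectation of a Gaussian estimator. That estimator is a product over particles, like the first-quantized shadows of Babbush et al. [9]. In Section III we compute its second moment as a sum of $k+1$ positive terms. Section IV maximizes this sum for single entries and then treats finite filling. The last step of that section uses the Jacobi ensemble, as [6] does for $k=\eta$. Section V bounds the sum for general observables. It needs Hilbert–Schmidt estimates in the spirit of Christiansen [10] and Visconti [11], but with accurate dependence on the order. These are proved in Appendix B. Appendix A collects facts about spin.

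### A. Notation

Throughout, $t=\eta-k$ and $h=n-\eta$. For a set of modes $p$, let $a_p^\dagger$ be the ordered product of creation operators, $a_p$ its adjoint, and $|p\rangle=a_p^\dagger|0\rangle$. We regard the $k$-particle space $\Lambda^k$ as the antisymmetric subspace of $(\mathbb C^n)^{\otimes k}$, and extend $o$ by zero outside it. The operator $\Lambda^k(X)$ has entries $\det X_{p,q}$, and $\Lambda(X)=\bigoplus_k\Lambda^k(X)$. All norms are Euclidean or Hilbert–Schmidt. The $m$-RDM is $\langle Q|\gamma_m^\rho|Q'\rangle=\operatorname{Tr}[\rho\,a_{Q'}^\dagger a_Q]$.

The outcome $R$ has density $\binom n\eta\langle R|\rho|R\rangle$ relative to a uniformly random rank-$\eta$ projector, where $|R\rangle$ is the Slater determinant of its range. Second moments are therefore linear in $\rho$, and it suffices to treat pure states $\psi$.

For $x\sim\mathrm{Beta}(t+1,h+1)$, the beta integral gives $E_j=\binom{n+1}{k}\mathbb E_x[(1-x)^j(-x)^{k-j}]$. Hence
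$$\hat O=\binom{n+1}{k}\,\mathbb E_x\operatorname{Tr}[o\,\Lambda^k(R-x)].\tag{7}$$
Put $o_j(X)=\operatorname{Tr}[o\,(X^{\otimes j}\otimes I^{\otimes(k-j)})]$, which is a linear function of $\Lambda^j(X)$. Expanding (7) in powers of $x$ gives
$$\hat O=\sum_{j=0}^k(-1)^{k-j}\binom{\eta-j}{k-j}\binom{n+1}{j}o_j(R).\tag{8}$$

## II. Gaussian estimator

We first remove $n$ from the problem. Let $G$ be a random $n\times\eta$ matrix with columns $g_1,\dots,g_\eta$. Give it the density $\langle g|\rho|g\rangle$ relative to the standard complex Gaussian law, where $|g\rangle=g_1\otimes\cdots\otimes g_\eta$. Define
$$\tilde O=\sum_{A\subseteq[\eta],\,|A|=k}\operatorname{Tr}\Big[o\bigotimes_{i\in A}(g_ig_i^\dagger-I)\Big].\tag{9}$$

**Theorem 2 (Gaussian estimator).** *The projector $R$ onto the column span of $G$ has the law of the measurement outcome, and $\hat O=\mathbb E[\tilde O\mid R]$. Consequently $\hat O$ is unbiased and $\mathbb E|\hat O|^2\le\mathbb E|\tilde O|^2$. If $\rho$ and $o$ are fixed and empty modes are added, then $\mathbb E|\tilde O|^2$ is unchanged and equals $\lim_{n\to\infty}\mathbb E|\hat O|^2$.*

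*Proof.* By antisymmetry, $\langle g|\rho|g\rangle=\det(G^\dagger G)\langle R|\rho|R\rangle/\eta!$. Under the Gaussian law, $R$ is uniform. Given $R$, the restriction of $GG^\dagger$ to its range is an $\eta\times\eta$ complex Wishart matrix with $n$ degrees of freedom. The factor $\langle R|\rho|R\rangle$ gives $R$ the required law, and the determinant raises the degrees of freedom to $n+1$.

The Wishart law is unitarily invariant, and its principal $j\times j$ minors now have mean $(n+1)n\cdots(n+2-j)$. Therefore
$$\mathbb E[\Lambda^j(GG^\dagger)\mid R]=j!\binom{n+1}{j}\Lambda^j(R).$$
Terms of $(GG^\dagger)^{\otimes j}$ with a repeated column vanish on antisymmetric tensors, so (9) expands as
$$\tilde O=\sum_{j=0}^k(-1)^{k-j}\binom{\eta-j}{k-j}\frac{o_j(GG^\dagger)}{j!}.$$
Comparison with (8) proves $\hat O=\mathbb E[\tilde O\mid R]$, and Jensen's inequality compares the second moments. A standard Gaussian vector $g$ satisfies $\mathbb E[gg^\dagger(g^\dagger Xg-\operatorname{Tr}X)]=X$. Applying this to each column gives $\mathbb E\tilde O=\operatorname{Tr}[\rho O]$.

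Adding empty modes appends independent Gaussian rows to $G$ and leaves $\tilde O$ unchanged. As $n\to\infty$, $G^\dagger G/n\to I$ almost surely. Thus $nR=nG(G^\dagger G)^{-1}G^\dagger\to GG^\dagger$ on the original modes, and $\hat O\to\tilde O$. Fatou's lemma and the upper bound give the limit. ∎

## III. Exact second moment

We now evaluate $\mathbb E|\tilde O|^2$. For $0\le m\le k$, let $P_m$ project $\Lambda^k\otimes\Lambda^{\eta-m}$ onto its irreducible component with column lengths $\eta$ and $k-m$ (Appendix A). Define a map $\Psi_m:\Lambda^{k-m}\to\Lambda^k\otimes\Lambda^{\eta-m}$ and a number $b_m$ by
$$\Psi_m=\sum_{|Q|=m}o\,a_Q^\dagger\otimes a_Q\psi,\qquad b_m=\frac{\|P_m\Psi_m\|^2}{\binom km}.\tag{10}$$

**Theorem 3 (Second moment).** *For every pure state $\psi$ and every $o$,*
$$\mathbb E|\tilde O|^2=\binom\eta k\sum_{m=0}^k\frac{\eta+1}{t+m+1}\,b_m.\tag{11}$$

*Proof.* The left side is the squared Gaussian $L^2$ norm of $\langle g|\psi\rangle\tilde O$. For the coordinates of one column $g$, write
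$$\bar g_i(\bar g_ag_b-\delta_{ab})=\delta_{ib}\bar g_a+w_{ia;b}.$$
By Wick's formula, the cubic polynomials $w_{ia;b}$ are orthogonal to linear ones, and their Gram matrix is $(\delta_{ii'}\delta_{aa'}+\delta_{ia'}\delta_{ai'})\delta_{bb'}$. Expand in this way in every column of $A$, and group the terms by the set $S$ of columns that carry a cubic. Different sets $S$ give orthogonal contributions.

Fix $S$ of size $s=k-m$, and let $J\in[n]^s$ list the indices $b$ of its cubics. One set $A\supseteq S$ contributes the coefficient tensor
$$\Phi_J=\sum_{Q\in[n]^m}o|Q,J\rangle\otimes(\langle Q|\otimes I)\psi\in\Lambda^k\otimes\Lambda^{\eta-m},$$
written here in the tensor product basis. Its slots consist of $s$ pairs, one for each column in $S$, and $m+t$ single slots. Each pair has one slot in each factor. Of the single slots, $m$ lie in the first factor.

Since $\psi$ is antisymmetric, summing over $A\supseteq S$ gives $\binom{m+t}{m}\mathcal A\Phi_J$, where $\mathcal A$ is the antisymmetric projector on the single slots. So $S$ contributes $\sum_J\langle\Phi_J|K|\Phi_J\rangle$, with
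$$K=\binom{m+t}{m}^2\mathcal A\prod_{\text{pairs}}(1+\mathrm{swap}).$$

The operator $K$ commutes with $\mathrm U(n)$ and is supported on $(\mathrm{Sym}^2\mathbb C^n)^{\otimes s}\otimes\Lambda^{\eta-s}$. By Pieri's rule, every diagram in this space has first column of length at most $\eta$ and second column of length at most $s$. The components of $\Lambda^k\otimes\Lambda^{\eta-m}$ have column lengths $(\eta+s-j,j)$ and occur once. Only $j=s$ meets both conditions. By Schur's lemma, the compression of $K$ to $\Lambda^k\otimes\Lambda^{\eta-m}$ is $\kappa P_m$.

The constant $\kappa$ is unchanged by adding modes, so we may compute it on a product of two determinants with disjoint modes. Only permutations that preserve both factors then contribute, and the expectation of $K$ is $\binom{m+t}{m}$. By (A1), the expectation of $P_m$ is $(m+t+1)k!(\eta-m)!/((\eta+1)!s!)$. Hence
$$\kappa=\binom{m+t}{m}\frac{\eta+1}{m+t+1}\frac{\binom\eta m}{\binom km}.$$

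As a tensor, any $\xi\in\Lambda^r$ equals $\binom rm^{-1/2}\sum_{|Q|=m}|Q\rangle\otimes a_Q\xi$. It follows that $\sum_J\|P_m\Phi_J\|^2=b_m/\binom\eta m$. Summing over $S$ and using $\binom\eta s\binom{m+t}{m}=\binom\eta k\binom km$ gives (11). ∎

## IV. Error of estimating $k$-RDM entries

For a single entry, every term of (11) is explicit and the sum telescopes.

**Theorem 4 (Worst entry).** *For $k<\eta$, the supremum of $\mathbb E|\hat D^p_q|^2$ over $n,\rho,p,q$ is $V_{\eta,k}$.*

*Proof.* Take $o=|p\rangle\langle q|$. Both $|\hat O|$ and $|\tilde O|$ are invariant under phase rotations of the modes. Their second moments thus depend only on the diagonal of $\rho$, and we may take $\psi=|z\rangle$. Then
$$\Psi_m=\sum_{Q\subseteq q\cap z,\,|Q|=m}\pm|p\rangle\langle q\setminus Q|\otimes|z\setminus Q\rangle,$$
and the terms have orthogonal inputs. The sets $p$ and $z\setminus Q$ share $k-m-d$ modes, where $d=|p\setminus z|-|Q\setminus p|$. By (A1), the expectation of $P_m$ in $|p\rangle\otimes|z\setminus Q\rangle$ vanishes if $d<0$. Otherwise it equals $(m+t+1)\tau(m,d)$, where
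$$\tau(m,d)=\frac{(m+d)!\,(t+d)!}{(m+t+d+1)!\,d!}.$$

Order $q$ uniformly at random. Let $Q_m$ be its first $m$ elements, and put $d_m=|p\setminus z|-|Q_m\setminus p|$. The sequence $d_m$ is nonincreasing. The conditions $Q_m\subseteq z$ and $d_m\ge0$ therefore hold exactly on an initial range $0\le m\le M$, and (11) becomes
$$\mathbb E|\tilde O|^2=(\eta+1)\binom\eta k\,\mathbb E\sum_{m=0}^M\tau(m,d_m).\tag{12}$$

Define
$$U(m,d)=\frac{(m+d)!\,(t+d)!}{t\,(m+t+d)!\,d!}.$$
Then $\tau(m,d)=U(m,d)-U(m+1,d)$ and $U(0,d)=1/t$. Moreover,
$$\frac{U(m,d+1)}{U(m,d)}=\frac{(m+d+1)(t+d+1)}{(m+t+d+1)(d+1)}\ge1.$$
Thus $U(m+1,d_{m+1})\le U(m+1,d_m)$, and
$$\sum_{m=0}^M\tau(m,d_m)\le\frac1t-U(M+1,d_M)\le\frac1t-U(k+1,0).$$
Equality holds when $p=q\subseteq z$. Multiplying by $(\eta+1)\binom\eta k$ gives $V_{\eta,k}$, and Theorem 2 completes the proof. ∎

### A. Dependence on filling

The Gaussian estimator does not see the filling $\eta/n$. To retain it, we compare the outcome with a uniformly random projector on one more mode.

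**Theorem 5 (Finite filling).** *Let $k\le h$, $\rho=|z\rangle\langle z|$, $\Omega=p\cup q$ and $c=|p\cap q\cap z|$. Then*
$$\mathbb E|\hat D^p_q|^2\le\frac{(c+1)(\eta+1)}{\eta+1-|\Omega\cap z|}\cdot\frac{n+2-k}{n+2-|\Omega|}\cdot\frac{(h+1)(n+1-k)}{(h+k)(n+2)}\cdot\binom\eta k\frac{\binom{h+k}{k}}{\binom nk}.\tag{13}$$

*Proof.* By (7), $\hat D^p_q=F_{pq}(R)$, where $F_{pq}(X)=\binom{n+1}{k}\mathbb E_x\det(X-x)_{q,p}$. Let $R'$ be a uniform rank-$\eta$ projector on $\mathbb C^{n+1}$.

First, we couple $R'$ to $R$. The kernel of $R'$ is spanned by $h+1$ Gaussian columns. Mix these columns by a unitary chosen uniformly among those that make the last column vanish on the $h$ rows $z^c=[n]\setminus z$. The remaining $h\times h$ block $B$ on these rows has the Gaussian law weighted by $|\det B|^2$, because $BB^\dagger$ is Wishart with $h+1$ degrees of freedom. The other rows remain independent Gaussians.

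The last column spans a uniform line in $\mathbb C^{z\cup\{n+1\}}$. Rotate this line to mode $n+1$ and delete that mode. The other $h$ columns then span the kernel of a projector $R$ with density proportional to $\det(I-R)_{z^c,z^c}=\det R_{z,z}$. This is the law of the measurement outcome. Hence
$$R'\overset{d}{=}w(R\oplus0)w^\dagger,$$
where $w$ is a Haar unitary on the modes $z\cup\{n+1\}$, independent of $R$.

Second, we compare second moments. Let $g$ be the last column of $w$, restricted to $\Omega\cap z$. The law of $R$ is invariant under unitaries on $z$, so
$$R'_{\Omega,\Omega}\overset{d}{=}TR_{\Omega,\Omega}T^\dagger$$
for any $T=T(g)$ with $TT^\dagger=I-gg^\dagger$, extended by the identity on $\Omega\setminus z$. Split $\Omega\cap z$ into its parts in $p\cap q$, $p\setminus q$ and $q\setminus p$, in that order, and write $g=(g_1,g_2,g_3)$. Take $T$ block lower triangular with positive diagonal blocks $T_1,T_2,T_3$. This factor is unique, so it is covariant under unitaries on each block. Put
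$$\xi=\|g_1\|^2,\qquad\delta=\det T_2\det T_3=\sqrt{\frac{1-\|g\|^2}{1-\xi}}.$$

The determinant $\det(TRT^\dagger-x)_{q,p}$ is holomorphic in the off-diagonal blocks of the third block row of $T$. Averaging the phase of $g_3$ sets them to zero. It is antiholomorphic in the remaining off-diagonal block, which averaging the phase of $g_2$ removes. Since $T_1^{-2}=I+g_1g_1^\dagger/(1-\xi)$, what is left equals
$$\delta(1-\xi)\det\Big(R-x-\frac{x\,g_1g_1^\dagger}{1-\xi}\Big)_{q,p}.$$
A determinant is affine in a rank-one perturbation. Averaging over $x$ and the direction of $g_1$ therefore shows that
$$\mathbb E\big[F_{pq}(TRT^\dagger)\,\big|\,R,\xi,\delta\big]=\delta\,\big(F_{pq}(R)+\xi F'(R)\big)$$
for some function $F'$.

The squared moduli of a column of $w$ are uniform on a simplex. So $\xi\sim\mathrm{Beta}(c,\eta+1-c)$ is independent of $\delta$, and
$$\mathbb E\delta^2=\frac{\eta+1-|\Omega\cap z|}{\eta+1-c},\qquad\min_{\lambda\in\mathbb C}\mathbb E|1+\lambda\xi|^2=\frac{\eta+1-c}{(c+1)(\eta+1)}.$$
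These formulas include $c=0$, when $\xi=0$. Jensen's inequality gives
$$\mathbb E|F_{pq}(R)|^2\le\frac{(c+1)(\eta+1)}{\eta+1-|\Omega\cap z|}\,\mathbb E|F_{pq}(R')|^2.\tag{14}$$

Third, we reduce to $p=q$. Let $N=n+1$. Up to a determinant character, the operators on $\Lambda^k\mathbb C^N$ form the multiplicity-free representation $\Lambda^k\otimes\Lambda^{N-k}$. In it, $|p\rangle\langle q|$ is a product of two determinants sharing $|p\setminus q|$ modes. By Schur orthogonality, $\mathbb E|F_{pq}(R')|^2$ is a combination of the weights $\omega_j(|p\setminus q|)$ in (A1), with nonnegative coefficients independent of $p,q$. For $e<j\le\min(k,N-k)$,
$$\frac{\omega_j(e+1)}{\omega_j(e)}=\frac{(j-e)(N+1-j-e)}{(k-e)(N-k-e)}\le\frac{N+1-k-e}{N-k-e},$$
and $\omega_j(e+1)=0$ for $e\ge j$. Multiplying over $e<|p\setminus q|$ gives
$$\mathbb E|F_{pq}(R')|^2\le\frac{n+2-k}{n+2-|\Omega|}\,\mathbb E|F_{pp}(R')|^2.\tag{15}$$

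Finally, the eigenvalues of $X=R'_{p,p}$ form the Jacobi unitary ensemble with weight $W(x)=x^t(1-x)^{h+1-k}$ on $[0,1]$ [12]. Let $\chi_i$ be the monic orthogonal polynomials for $W$, with squared norms $\nu_i$. The standard formulas for two characteristic polynomials [13] and for the Jacobi norm are
$$\mathbb E[\det(X-x)\det(X-y)]=\nu_k\sum_{i=0}^k\frac{\chi_i(x)\chi_i(y)}{\nu_i},\qquad\nu_k=\frac{k!\,\eta!\,(h+1)!\,(n+1-k)!}{(n+1)!\,(n+2)!}.$$
Integrate $x$ and $y$ against the density $\phi$ of $\mathrm{Beta}(t+1,h+1)$. Bessel's inequality and a beta integral give
$$\mathbb E|F_{pp}(R')|^2\le\binom{n+1}{k}^2\nu_k\int_0^1\frac{\phi^2}{W}=\frac{(h+1)(n+1-k)}{(h+k)(n+2)}\binom\eta k\frac{\binom{h+k}{k}}{\binom nk}.\tag{16}$$
Combining (14)–(16) proves (13). ∎

To obtain Theorem 1(b), recall that occupation states suffice, and that
$$\binom{h+k}{k}\Big/\binom nk=\prod_{j<k}\Big(1-\frac{t}{n-j}\Big)\le\Big(1-\frac tn\Big)^k.$$
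The first three factors in (13) are at most $(k+1)(2k+1)$, $k+1$ and $1$, which gives the first value of $C$. If $2k\le\eta$, then $\frac{n+1-k}{n+2-2k}\le\frac{h+k}{h+1}$. The product of the second and third factors is then at most $1$, which gives the second value.

## V. Error of estimating general observables

For general $o$, the numbers $b_m$ are no longer explicit, and we control them through generating functions. For sets $I,J$ of at most $k$ modes, define
$$O_{I,J}=\sum_{|P|=k-|I|,\ |Q|=k-|J|}\langle I|a_P\,o\,a_Q^\dagger|J\rangle\,a_P^\dagger a_Q.$$
Lemma 9 in Appendix B proves two inequalities. For $\eta$-particle states $\rho,\sigma$ and $x\ge0$,
$$\sum_{m=0}^\eta x^m\operatorname{Tr}[\gamma_m^\rho\gamma_m^\sigma]\le(1+x)^\eta.\tag{17}$$
For $\|o\|=\|\psi\|=1$, $u,v\ge0$ and $\zeta>0$,
$$\sum_{I,J}u^{|I|}v^{|J|}\|O_{I,J}\psi\|^2\le\frac{(1+\zeta)^{\eta/2}}{\zeta^k}\Big[1+\sqrt{(1+\zeta(1+u)^2)(1+\zeta v^2)}\Big]^k.\tag{18}$$

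**Theorem 6 (General observables).** *Let $\|o\|=1$. If $k=\eta$, then $\sum_mb_m/(m+1)\le H_{\eta+1}$. If $k<\eta$, then*
$$b_m\le\sqrt{\Big(1+\frac{12m(k-m)}{k}\Big)\Big(1+\frac{12mt}{\eta}\Big)}\le1+12m.\tag{19}$$
*For all $k\le\eta$, there are $\psi$ and $o$ for which every $b_m$ equals $1$.*

*Proof.* Suppose first that $k=\eta$, and put $\sigma=o^\dagger o$. Dropping the projector in (10) gives
$$\binom\eta mb_m\le\|\Psi_m\|^2=\operatorname{Tr}[\gamma_m^\psi\gamma_m^\sigma].$$
By (17), for $u,y\in[0,1]$,
$$\sum_m\binom\eta m(uy)^m(1-y)^{\eta-m}b_m\le\sum_m\binom\eta m(uy)^m(1-y)^{\eta-m}.$$
The $m$th weight integrates over the unit square to $1/((\eta+1)(m+1))$. This proves the first claim.

Now let $t\ge1$. Clearly $b_0\le\|\Psi_0\|^2=1$. Let $L=\sum_ia_i\otimes a_i^\dagger$. Up to a sign, $L^i/i!$ equals $\sum_{|P|=i}a_P\otimes a_P^\dagger$. Since $L$ preserves total spin, (A2) gives
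$$\sum_{|I|=k-i,\ |J|=k-m}\|O_{I,J}\psi\|^2=\Big\|\frac{L^i}{i!}\Psi_m\Big\|^2\ge\binom mi\binom{t+i}{i}\binom kmb_m.\tag{20}$$

Choose $r,r'>0$ with $r+r'<1$, and set
$$y=\frac{rr'}{(1-r)(1-r')},\qquad w=\frac1{1-r'},\qquad x=\frac{w^2}{1-y}-1,\qquad\zeta=w^2-1.$$
Then $0<y<1$ and $\zeta=x-y-xy>0$. Also $\zeta+x^2=(x-y)(1+x)$ and $\zeta+y^2=(x-y)(1-y)$. Apply (18) with $u=(1-y)/y$ and $v=1/x$, and multiply by $(xy)^k$. The right side becomes
$$w^\eta\Big(\frac{xy+(x-y)w}{\zeta}\Big)^k=w^t\Big(1-y+\frac{x}{1-r}\Big)^k.$$

On the left side, use (20) together with
$$\sum_i\binom mi\binom{t+i}{i}y^i(1-y)^{m-i}=\sum_j\binom mj\binom tjy^j=\frac{w^t\pi_m}{(1-r)^m}.$$
The first equality follows from $\binom{t+i}{i}=\sum_j\binom tj\binom ij$. In the second, $\pi_m$ is the probability that independent $\mathrm{Bin}(m,r)$ and $\mathrm{Bin}(t,r')$ variables are equal. Dividing by the right side, we obtain
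$$\sum_{m=0}^k\binom km\theta^m(1-\theta)^{k-m}\pi_mb_m\le1,\qquad\frac{\theta}{1-\theta}=\frac{x}{(1-r)(1-y)}=\frac{r'(2-r-r')}{(1-r-r')^2}.\tag{21}$$
By continuity, this extends to $r+r'=1$ with $\theta=1$.

Fix $1\le m\le k$ and choose
$$r=\frac{t}{\eta+\sqrt{\eta(k-m)}},\qquad r'=\frac{m}{\eta+\sqrt{\eta(k-m)}}.$$
Then $1-r-r'=\sqrt{(k-m)/\eta}$, $\theta=m/k$ and $mr=tr'$. The variable $\mathrm{Bin}(k,\theta)$ has mean $m$ and variance $m(k-m)/k$. The variable $\mathrm{Bin}(m,r)+t-\mathrm{Bin}(t,r')$ has mean $t$ and variance $mt/\eta$.

By Darroch's theorem [14], a sum $X$ of independent Bernoulli variables with integer mean has its largest probability $\mu$ at the mean. Also $\mu\ge(1+12\operatorname{Var}X)^{-1/2}$ [15]. To see this, add an independent uniform variable on $[-\frac12,\frac12]$. The result has density at most $\mu$, so its variance $\operatorname{Var}X+\frac1{12}$ is at least $1/(12\mu^2)$. Applying these facts to both probabilities in the $m$th term of (21) proves (19).

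For the last claim, take $n=\eta$, let $\psi$ be the filled state, and let $o=\binom\eta k^{-1/2}I$. Then
$$\|\Psi_m\|^2=\binom\eta m\binom{\eta-m}{k-m}\Big/\binom\eta k=\binom km.$$
The map $\Psi_m$ intertwines $\Lambda^{k-m}\otimes\det$ with $\Lambda^k\otimes\Lambda^{\eta-m}$. Its range therefore has column lengths $\eta$ and $k-m$, so $P_m\Psi_m=\Psi_m$. Adding empty modes changes none of the $b_m$. ∎

We can now finish the proof of Theorem 1. Theorems 2 and 3 and the first claim of Theorem 6 give (d), which implies (c) for $k=\eta$. For $k<\eta$, insert (19) into (11) and use
$$\frac{(\eta+1)(m+1)}{t+m+1}\le k+1\qquad(0\le m\le k).$$
This gives (c). For the example with all $b_m=1$,
$$\lim_{n\to\infty}\mathbb E|\hat O|^2=\binom\eta k\sum_{m=0}^k\frac{\eta+1}{t+m+1}\ge(k+1)\binom\eta k.\tag{22}$$
At $k=\eta$, this limit is $(\eta+1)H_{\eta+1}$. This proves the remaining optimality statements. The squared mean in the example is $\binom\eta k$, so its limiting variance is at least $k\binom\eta k$.

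## VI. Conclusion

Up to a polynomial in $k$, the average cost $\binom\eta k$ found in [4] is also the worst-case cost, for every state and every normalized $k$-body observable.

Taking $O=|\phi\rangle\langle\phi|$ in (6), one data set of size $\mathcal O(\eta H_{\eta+1}\log(M/\delta)/\epsilon^2)$ gives the fidelities with any $M$ pure states, however correlated they are. Applied to a $\frac14$-net of unit vectors, the same bound gives tomography in operator norm from $\mathcal O\big(\binom n\eta\eta H_{\eta+1}/\epsilon^2\big)$ samples. These are bounds on samples only. Evaluating (2) for an unstructured $\phi$ may still be classically expensive.

Two gaps remain. We have not determined the optimal factor in (5), which lies between $k+1$ and $12(k+1)^2$. The limit in (22) is a natural candidate for the sharp bound, since it is exact for $k=\eta$ and equals the constant $2\eta+1$ of [6] for $k=1$. We also do not know whether the factor $|p\cap q|+1$ in Theorem 1(b) can be removed.

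## Appendix A: Two-column representations

Regard $\Lambda^a\otimes\Lambda^b$ as the space of $a$ spin-up and $b$ spin-down fermions. By skew Howe duality [16], it is a direct sum of inequivalent irreducible $\mathrm U(n)$ representations $\mathcal V_j$, for $\max(0,a+b-n)\le j\le\min(a,b)$. Here $\mathcal V_j$ has column lengths $(a+b-j,j)$ and is the subspace of total spin $(a+b)/2-j$. Up to an overall sign, $L=\sum_ia_i\otimes a_i^\dagger$ is the spin lowering operator.

**Lemma 7.** *A product of two occupation states that share $e$ modes has squared projection*
$$\omega_j(e)=\frac{(a+b-2j+1)\,(a-e)!\,(b-e)!}{(a+b-j-e+1)!\,(j-e)!}\tag{A1}$$
*onto $\mathcal V_j$ if $j\ge e$, and zero otherwise. For $\xi\in\mathcal V_j$,*
$$\Big\|\frac{L^i}{i!}\xi\Big\|^2=\binom{a-j}{i}\binom{b-j+i}{i}\|\xi\|^2.\tag{A2}$$

*Proof.* The shared modes are singlets. The other $N=a+b-2e$ occupied modes each carry spin $\frac12$. Permutations of these spins commute with total spin and act transitively on the $\binom N{a-e}$ configurations. The projector onto $\mathcal V_j$ therefore has constant diagonal on them. Its rank on their span is the number of multiplets, $\binom N{j-e}-\binom N{j-e-1}$. The ratio is (A1). Equation (A2) is the usual ladder formula for spin $(a+b)/2-j$ and magnetic number $(a-b)/2$. ∎

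## Appendix B: Grassmann contractions

Give the Grassmann algebra on generators $\theta_i$ the inner product in which monomials are orthonormal. Let $f^*$ be obtained from $f$ by conjugating coefficients and reversing products. Write $f^{(u)}$ for a copy of $f$ on generators $\theta^u_i$, where all generators anticommute, and $\partial^u_i$ for the left derivatives. The operators
$$\Delta_{uv}(M)=\sum_{i,j}M_{ji}\,\partial_i^u\partial_j^v$$
commute with each other. The following rules are checked on monomials:
$$\langle g,\Lambda(M)f\rangle=e^{\Delta_{12}(M)}g^{*(2)}f^{(1)}\big|_{\theta=0},\qquad(\Delta_{uv}(M)F)^*=\Delta_{vu}(M^\dagger)F^*.\tag{B1}$$

**Lemma 8 (Contraction bounds).** *Let $f,g$ be homogeneous unit vectors and $F=e^{\Delta_{12}(B)}f^{(1)}g^{(2)}$. Let $Z$ be obtained from $F$ by setting $\theta^1=\theta^2$.*

*(i) If $f,g$ have degree $r$ and $B=\lambda I$ with $\lambda$ real, then $\|F\|^2\le(1+\lambda^2)^r$.*

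*(ii) Suppose the generators form two species of equal size, and $f,g$ have degree $k$ in each species. If $B=\begin{pmatrix}0&\lambda_2I\\\lambda_1I&0\end{pmatrix}$ with $\lambda_1,\lambda_2$ real, then*
$$\|Z\|\le(1+\kappa_1\kappa_2)^k,\qquad\kappa_i=\sqrt{1+\lambda_i^2}.$$

*Proof.* Place $F^*$ on copies $3,4$. By (B1),
$$\|F\|^2=e^{\Delta_{13}(I)+\Delta_{24}(I)+\Delta_{12}(B)+\Delta_{43}(B^\dagger)}\,g^{*(4)}f^{*(3)}f^{(1)}g^{(2)}\big|_{\theta=0}.$$
Since $\Delta_{24}(I)=\Delta_{42}(-I)$, the exponent is a single contraction from copies $(1,4)$ to copies $(3,2)$, with matrix
$$M=\begin{pmatrix}I&B^\dagger\\B&-I\end{pmatrix}=M^\dagger,\qquad M^2=\begin{pmatrix}I+B^\dagger B&0\\0&I+BB^\dagger\end{pmatrix}.$$
Reordering the four homogeneous factors changes at most the overall sign. Hence
$$\|F\|^2=|\langle Y_0,\Lambda(M)Y_0\rangle|,\qquad Y_0=f^{(1)}g^{*(4)}.$$
In case (i), $M/\sqrt{1+\lambda^2}$ is unitary and $Y_0$ is a unit vector of degree $2r$. This proves (i).

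For $\|Z\|^2$, the chain rule adds $\Delta_{14}(I)+\Delta_{23}(I)$ to the exponent. These terms act within the pairs $(1,4)$ and $(3,2)$, and they correspond to each other under the second rule in (B1). Thus, with $Y=e^{\Delta_{14}(I)}Y_0$,
$$\|Z\|^2=|\langle Y,\Lambda(M)Y\rangle|\le\|\Lambda(|M|^{1/2})Y\|^2.$$
In case (ii), $|M|$ multiplies the two species by $(\kappa_1,\kappa_2)$ on copy $1$ and by $(\kappa_2,\kappa_1)$ on copy $4$. Each contraction in $Y$ removes a generator of the same species from both copies. Therefore
$$\Lambda(|M|^{1/2})Y=(\kappa_1\kappa_2)^k\,e^{\Delta_{14}(\lambda I)}Y_0,\qquad\lambda=(\kappa_1\kappa_2)^{-1/2}.$$
Part (i) with $r=2k$ gives $\|Z\|^2\le(1+\kappa_1\kappa_2)^{2k}$. ∎

**Lemma 9.** *Inequalities (17) and (18) hold.*

*Proof.* By bilinearity, it suffices to prove (17) for pure states $\psi,\phi$. Apply Lemma 8(i) with $f=\psi$, $g=\bar\phi$ and $\lambda^2=x$. The part of $F$ with $m$ contractions is $\pm\lambda^m\sum_{|Q|=m}a_Q\psi\otimes a_Q\bar\phi$. Its squared norm is $x^m\operatorname{Tr}[\gamma_m^\psi\gamma_m^\phi]$. These parts have different degrees and so are orthogonal, which proves (17).

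For (18), represent a normally ordered operator by its symbol, replacing $a_i^\dagger$ and $a_i$ by Grassmann generators $\alpha_i$ and $\beta_i$. Let $g$ be the symbol of $O$. The symbol $f$ of $O^\dagger$ is $g^*$ with the two species exchanged. Both are unit vectors of degree $k$ in each species. Up to a sign, the symbol of $O_{I,J}$ is the derivative of $g$ with respect to the $\alpha_i$ with $i\in I$ and the $\beta_j$ with $j\in J$.

On a product $X^{(1)}Y^{(2)}$, the operator $\partial^2_j\partial^1_i$ acts as the right derivative of $X$ times the left derivative of $Y$. The right derivative of $Y^*$ is $(\partial_iY)^*$. So the weights $u^{|I|}v^{|J|}$ are generated by the contractions $u\,\partial^2_{\alpha_i}\partial^1_{\beta_i}$ and $v\,\partial^2_{\beta_i}\partial^1_{\alpha_i}$. By Wick's theorem, normal ordering the operator product adds $\partial^2_{\alpha_i}\partial^1_{\beta_i}$ with weight one. Hence the symbol of $\sum_{I,J}u^{|I|}v^{|J|}O_{I,J}^\dagger O_{I,J}$ is
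$$Z=\exp\Big((1+u)\sum_i\partial^2_{\alpha_i}\partial^1_{\beta_i}+v\sum_i\partial^2_{\beta_i}\partial^1_{\alpha_i}\Big)f^{(1)}g^{(2)}\Big|_{\theta^1=\theta^2}.$$

Let $Z_j$ be the part of $Z$ with $2k-j$ contractions. It represents a $j$-body operator, whose expectation in $\psi$ is at most $\|\gamma_j^\psi\|\,\|Z_j\|$ in modulus. By Cauchy–Schwarz, the left side of (18) is at most
$$\Big(\sum_j\zeta^j\|\gamma_j^\psi\|^2\Big)^{1/2}\,\zeta^{-k}\Big(\sum_j\zeta^{2k-j}\|Z_j\|^2\Big)^{1/2}.$$
The first factor is at most $(1+\zeta)^{\eta/2}$ by (17). The last factor is the norm of $Z$ after both contraction weights are multiplied by $\sqrt\zeta$. Lemma 8(ii), with $\{\lambda_1^2,\lambda_2^2\}=\{\zeta(1+u)^2,\zeta v^2\}$, now gives (18). ∎
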